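# Trace reconstruction from quasipolynomially many traces with a polynomial-size sketch or sublinear memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two algorithms that recover an arbitrary binary string of known length $n$ from independent deletion traces with known rational retention probability. The first keeps polynomially many running sums, spends polynomial time on each trace, and decodes the sums in polynomial time. At fixed retention probability it reads $\exp((\log n)^{2+o(1)})$ traces. The previous algorithm read $\exp((\log n)^{3+o(1)})$ traces and used quasipolynomial memory and decoding time. The second algorithm is for fixed retention probability and a write-only output tape. It needs only $\sqrt n\,(\log n)^{O(1)}$ bits of memory, with $\exp((\log n)^{2+o(1)})$ traces and total time. Both algorithms succeed with probability at least $2/3$ on every string.

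## 1 Introduction

In the deletion channel, each bit of an unknown string $x\in\{0,1\}^n$ survives independently with probability $p$. The observer sees the survivors, in order, as one word called a trace. The worst-case reconstruction problem is to recover every $x$ from independent traces.

For fixed $p<1$, superpolynomially many traces are necessary [16], and quasipolynomial time suffices [14]. The algorithm of [14] stores quasipolynomially many statistics and then solves semidefinite feasibility problems of quasipolynomial size. The lower bound, however, only forces a long input stream. We show that reading this stream is the only superpolynomial cost, and we also shorten the stream.

### 1.1 The two guarantees

Assume that $n\ge2$ and a rational $p\in(0,1]$ are given in binary. Let $L$ be the bit length of $p$, and let $q=1-p$. Logarithms are natural. As in [14], put $X=1+\log n/(1+\log(1/q))$, with $X=1$ when $q=0$. Our sample budget is

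$$M_C(n,p)=\Big\lceil\exp\Big(p^{-1}(\log n)\,X\,e^{C\sqrt{\log(2X)}}\Big)\Big\rceil .$$

**Theorem 1.1 (Polynomial sketch and decoder).** *There are absolute constants $C,c$ and one randomized multitape Turing machine that, for all such $n,p$ and every $x\in\{0,1\}^n$, outputs $x$ with probability at least $2/3$ within the following bounds.*

1. *It reads at most $M_C(n,p)$ traces, one at a time, and spends at most $(n+L)^c$ bit operations on each.*
2. *It retains only the running sums of at most $n^c$ randomized statistics, which are determined by $n$ and $p$.*
3. *Its preprocessing time, its decoding time after the last trace, and its total memory are each at most $(n+L)^c$.*

*The resource bounds hold for all random bits and all streams of words of length at most $n$.*

**Theorem 1.2 (Sublinear memory).** *Fix a rational $p\in(0,1)$. There is a randomized machine, with one-way access to the traces and a write-only output tape, that outputs each $x\in\{0,1\}^n$ with probability at least $2/3$. It uses $O(\sqrt n(\log 2n)^c)$ bits of work space, and at most $M_C(n,p)$ traces and bit operations. The constants may depend on $p$.*

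The logarithm of the budget in [14, Theorem 1.1] is $O(p^{-1}(\log n)X^2(1+\log X)^6)$. Theorem 1.1 therefore implies that theorem and lowers the power of $X$ from $2$ to $1+o(1)$. For fixed $p<1$ the comparison is as follows.

| | [14] | Theorem 1.1 | Theorem 1.2 |
|---|---|---|---|
| log of trace count and total time | $(\log n)^{3+o(1)}$ | $(\log n)^{2+o(1)}$ | $(\log n)^{2+o(1)}$ |
| decoding time | quasipolynomial | polynomial | interleaved with sampling |
| memory | quasipolynomial | polynomial | $\sqrt n\,(\log n)^{O(1)}$ |

The two theorems describe different implementations. We do not obtain polynomial decoding time and sublinear memory together.

### 1.2 History and relation to earlier work

The problem goes back to Batu, Kannan, Khanna, and McGregor [1]. For fixed $p$, the sample bound fell from $\exp(\widetilde O(n^{1/2}))$ [10] to $\exp(O(n^{1/3}))$ [8, 13], and then to $\exp(\widetilde O(n^{1/5}))$ [6]. Burudgunte, Valiant, and Wang [5] reached a quasipolynomial bound by multiplying statistics across a sequence of scales. Two papers of OpenAI [14, 15] obtained the exponent $3+o(1)$, and [14] added a decoder. The lower bound of [16] is $n^{\Omega(\log\log n)}$.

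Our proof draws heavily on this work. The multiscale plan comes from [5]. From [14] we take chains of four-factor products, the bent Gaussian contour, the Cauchy matching, the form of the scale schedule, and simultaneous continuation in Cayley coordinates. A grid version of the phase chain and of the Poisson inequality appears in [15]. The trace generating identity comes from [7].

Recovering Fourier phases one at a time is the frequency marching method of bispectrum inversion [2]. Our nested filters resemble Mallat's scattering transform [12]. Rounding with a random offset to make repeated estimates agree is a device of [17, 11].

### 1.3 Proof strategy and additional ingredients

The arguments of [5, 14, 15] start at the first disagreement between two candidates and show that some large-scale statistic detects it. We run in the opposite direction. Given the known prefix, we compute small-scale statistics from large-scale ones until the next bit can be read off. Three additional ingredients make this work.

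First, each step is an explicit computation consisting of least squares and frequency marching. It involves polynomially many frequencies in the current length scale. The scales eventually grow doubly exponentially, so the product of these counts is polynomial in $n$.

Second, frequency marching gives errors that vary greatly with the frequency. A new averaging inequality, Lemma 3.5, shows that on average only a factor four is lost in the accuracy exponent. The corresponding factor in [14] is nearly eight. There are about $\log_2X$ scales, which explains the smaller budget.

Third, the largest window has length about $\sqrt n$. Each new bit therefore requires only that many previous bits. The rest of the computation can be repeated on demand in polylogarithmic space.

Section 2 defines the sketch, and Section 3 decodes it. Section 4 estimates it from traces. Section 5 proves the two theorems.

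## 2 Nested filters and the sketch

Until Section 5, assume $1/n\le p<1$. A power of two may have a negative exponent.

### 2.1 Scales

Let $q_*$ be the least power of two that is at least $\max(q,1/n)$. Put $Q=1+\log(1/q_*)$ and $Y=1+(\log n)/Q$. Then $Y\asymp X$ and $QY=O(\log n)$. Choose an integer $\lambda$ with $2Y\le2^\lambda\le8Y$, and set

$$\rho=\lceil\sqrt\lambda\,\rceil,\quad H=\lambda+\rho+1,\quad D=4^H,\quad K=K_0H,\quad \vartheta=q_*4^{-3\rho},$$

where $K_0$ is a large absolute integer.

Let $\varphi(s)=\vartheta s\min(1,Ds)$, and let $s_*$ be the largest power of two with $Ds_*^2\le1/n$. Start from $s_0=2$ and put $s_r=\varphi(s_{r-1})$ as long as this exceeds $s_*$. At the first index $h$ where it does not, put

$$s_h=\min(s_*,s_{h-1}/16),\qquad s_{h+1}=s_h/16 .$$

The dampings are $b_r=s_r/K$ for $1\le r\le h$, and $b_{h+1}=\varphi(s_h)/K$. The accuracy exponents and window sizes are

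$$E_r=K^2\log_2(1/\vartheta)\,(4+4/H)^r,\qquad \sigma_r=\sqrt{E_r}/s_r,\qquad N_r=\lceil4E_r/s_r\rceil .$$

Let $\delta_r$ be the largest power of two not exceeding $(b_r/E_r)^2$. For $1\le r\le h+1$, define

$$T_r=\{t\in\delta_r\mathbb Z:|t|\le Ks_{r-1}\},\qquad \mathcal Z_r=\{e^{-b_r+i\theta}:\theta\in\delta_r\mathbb Z,\ |\theta|\le2Ks_{r-1}\}.$$

Call a quantity *mild at level $r$* if it is at most $\exp(O(E_r/K))$, with an implied constant independent of $K_0$. Only finitely many such constants occur. We fix $K_0$ so that every mild factor below is at most $e^{E_r/(100H)}$.

**Lemma 2.1 (Scale estimates).**

1. *We have $h\le H$, $b_{h+1}\le1/n$, and $1/s_{h+1}=O(\sqrt{Dn})$. Moreover $\varphi(s_{r-1})\le Kb_r\le s_r\le s_{r-1}/16$.*
2. *The quantities $K$, $E_j$, $1/b_j$, $1/\delta_j$, $\sigma_j$, $N_j$, $|T_j|$, and $e^{\sigma_j^2b_j^2}$ are mild at level $r$ whenever $1\le j\le\min(r+1,h+1)$.*
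3. *We have $\log n=O(E_{h+1})$, $E_{h+1}\le QY^2e^{O(\rho)}$, and $\sum_r\log(1/\delta_r)=O(\log n)$.*

*Proof.* The numbers $t_r=D\varphi^{\circ r}(2)$ satisfy $t_r=\vartheta t_{r-1}\min(1,t_{r-1})$. Since $H\le2\rho^2$, we have $t_\rho\le2D\vartheta^\rho\le1$. Hence $t_{\rho+1}\le\vartheta\le e^{-Q}$, and $t_H\le e^{-Q2^\lambda}\le(en)^{-2}$. This gives $h\le H$. The rest of part 1 follows from $\vartheta\le1/16$ and $s_*/16\le s_h\le s_*$.

Induction gives $\log(1/(Kb_j))\le2^j\log(1/\vartheta)$, while $E_r/K\ge4^rK\log(1/\vartheta)$. Also $\log E_r=O(\sqrt{E_r})=O(E_r/K)$ and $\sigma_j^2b_j^2\le E_j/K^2$. These bounds prove part 2.

The first claim in part 3 follows from part 2 and $1/b_{h+1}\ge n$. The second follows from $4^H\le Y^2e^{O(\rho)}$. For the third, note that once $Ds_r\le1$, the number $\log(1/(Ds_r))$ at least doubles at each step up to $r=h-1$, where it is at most $\log n$. Thus $\sum_{r<h}\log(1/s_r)\le2\log n+H\log D$. The last two levels contribute $O(\log n)$. Finally, $H\log(DKE_{h+1})=O(\log n)$, because both factors are $O(\log\log 3n)$. ∎

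### 2.2 Features and the decoding theorem

Extend $x$ by zeros to a sequence on $\mathbb Z$. For $|z|<1$, define the filter

$$(R_zf)(j)=(1-|z|)\sum_{a\ge0}z^af(j-a),\qquad R_0f=f .$$

Let $\mathcal F_0=\{x\}$. For $1\le r\le h$, let $\mathcal F_r$ consist of the real and imaginary parts of the formal expressions

$$f\cdot\prod_{i=1}^{m-1}R_{z_i}f,\qquad f\in\mathcal F_{r-1},\quad1\le m\le4,\quad z_i\in\mathcal Z_r\cup\{0\}. \tag{2.1}$$

Members of these families are called *features*. Each feature is real, is bounded by one, and vanishes outside $[1,n]$. Its value at $j$ depends only on $x_1,\dots,x_j$.

The *sketch* of $x$ is the list

$$(R_zf)(n),\qquad f\in\mathcal F_h,\ z\in\mathcal Z_{h+1}.$$

Since $|\mathcal F_r|\le8(1+|\mathcal Z_r|)^3|\mathcal F_{r-1}|$, Lemma 2.1(3) shows that it has $n^{O(1)}$ entries.

**Theorem 2.2 (The next bit from the sketch).** *There is a deterministic procedure that returns $x_d$ from the following inputs:*

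- *the index $d\in[n]$;*
- *the $n_0=\sqrt n(\log2n)^{O(1)}$ bits preceding position $d$;*
- *any approximation of the sketch, with $O(E_{h+1})$ bits per entry, whose entrywise error is at most $e^{-E_{h+1}}$.*

*It can be implemented in time $n^{O(1)}$. It can also be implemented in work space $O(h\log^2n)$, given read-only access to its inputs and to a table of constants computable in polylogarithmic space.*

### 2.3 Spectral estimates

Fix $d$. Put $W_r(l)=e^{-l^2/(2\sigma_r^2)}$ and $w_r=W_r/\|W_r\|_1$, where the norm is a sum over $\mathbb Z$. The mass of $w_r$ outside $[-N_r,N_r]$ is $O(e^{-4E_r})$. For $f\in\mathcal F_r$, define

$$F_f(t)=\sum_{l\in\mathbb Z}f(d+l)\,w_{r+1}(l)\,e^{itl}.$$

We average errors against the Cauchy densities

$$P_{s,\omega}(t)=\frac{s}{\pi(s^2+(t-\omega)^2)},\qquad(s,\omega)\in\mathcal S_r:=\{s_r/K\le s\le20s_r,\ |\omega|\le2.05s\}.$$

Let $\pi_{s,\omega}(t)$ be the mass of the cell of length $\delta_{r+1}$ centered at $t$. On $\mathcal S_r$,

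$$\pi_{s,\omega}(t)\le K\delta_{r+1}/s_r,\qquad\sum_{t\in T_{r+1}}\pi_{s,\omega}(t)\ge1-O(1/K). \tag{2.2}$$

A *spectral estimate* for $f\in\mathcal F_r$ is a list of values $\widetilde F(t)$ and error bars $\varepsilon(t)\ge e^{-E_{r+1}}$, indexed by $t\in T_{r+1}$, such that

$$|\widetilde F(t)-F_f(t)|\le\varepsilon(t),\qquad\sum_{t\in T_{r+1}}\pi_{s,\omega}(t)\log\frac1{\varepsilon(t)}\ge E_r\quad\text{on }\mathcal S_r. \tag{2.3}$$

Individual error bars may be large. Only their weighted geometric means are required to be small.

## 3 Moving an estimate to a smaller scale

**Proposition 3.1 (One decoding step).** *Let $1\le r\le h$. From $x_1,\dots,x_{d-1}$ and spectral estimates for all features in $\mathcal F_r$, one can compute spectral estimates for all features in $\mathcal F_{r-1}$.*

We first turn the given estimates into products of Fourier sums whose total frequency is small. We then recover the individual sums from those products. Precision and complexity are treated in Section 3.6.

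### 3.1 A Gaussian window as a sum of filters

Fix $1\le r\le h+1$ and omit this index. For $u\in\delta\mathbb Z$, put

$$c(u)=\frac{\delta\sigma}{\sqrt{2\pi}}\,e^{\sigma^2(b+iu)^2/2},\qquad\widetilde W(j)=\sum_{|u|\le4s}c(u)e^{(b+iu)j}.$$

In particular, $|c(u)|\le e^{\sigma^2(b^2-u^2)/2}$.

**Lemma 3.2.** *For every $l\ge0$, we have $\sum_{j\le l}|\widetilde W(j)-W(j)|\le e^{-6E+2bl}$.*

*Proof.* Let $\psi(j)=W(j)e^{-bj}=e^{\sigma^2b^2/2}W(j+\sigma^2b)$. Poisson summation gives

$$\sum_{m\in\mathbb Z}\psi(j+2\pi m/\delta)=\sum_{u\in\delta\mathbb Z}c(u)e^{iuj}.$$

The terms with $|u|>4s$ total at most $2e^{\sigma^2b^2/2-8E}$. If $|j|\le\pi/\delta$, the terms with $m\ne0$ total at most $e^{-8E}$, since $1/\delta\ge E^2/b^2$.

If $|j|>\pi/\delta$, then $e^{b|j|/2}\ge e^{8E}$, while both $W(j)$ and $|\widetilde W(j)|$ are at most a mild multiple of $e^{bj}$. In either case,

$$|\widetilde W(j)-W(j)|\le e^{-7E}e^{bj+b|j|/2}.$$

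Sum over $j\le l$ and use that $1/b$ is mild. ∎

For $f\in\mathcal F_{r-1}$ and $t\in T_r$, consider the partial sums

$$C_t(l)=\sum_{j\le l}f(d+j)W(j)e^{itj}.$$

Replacing $W$ by $\widetilde W$ gives

$$\widetilde C_t(l)=\sum_{|u|\le4s}c(u)\,e^{(b+i(t+u))l}\,\frac{(R_zf)(d+l)}{1-e^{-b}},\qquad z=e^{-b-i(t+u)}\in\mathcal Z_r. \tag{3.1}$$

The same formula gives $\widetilde C_t(l-1)$ after $(R_0f)(d+l)$ is subtracted from the fraction.

### 3.2 Using the known prefix

The prefix lets us remove the terms with $l<0$ from $F_f$. The remainder is analytic in a half-plane, where geometric means on the boundary control interior values.

**Lemma 3.3 (Least squares).** *Let $g\in\mathcal F_r$, where $0\le r\le h$. Put $N=N_{r+1}$ and $a_l=g(d+l)w_{r+1}(l)$ for $0\le l\le N$. From the prefix and a spectral estimate for $g$, one can compute $\tilde a\in\mathbb R^{N+1}$ such that $\Delta(v)=\sum_l(\tilde a_l-a_l)e^{-vl}$ satisfies*

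$$|\Delta(v)|\le U\quad(\operatorname{Re}v\ge0),\qquad|\Delta(s-i\omega)|\le Ue^{-E_r}\quad((s,\omega)\in\mathcal S_r),$$

*with $U$ mild at level $r$.*

*Proof.* Subtract the known terms with $-N\le l<0$ from $\widetilde F(t)$. The result $V_t$ is within $2\varepsilon(t)$ of $\sum_la_le^{itl}$. Let $\tilde a$ minimize

$$\|a'\|_2^2+\sum_{t\in T_{r+1}}\varepsilon(t)^{-2}\Big|\sum_la'_le^{itl}-V_t\Big|^2\qquad(a'\in\mathbb R^{N+1}).$$

At $a'=a$ the objective is at most $1+4|T_{r+1}|$. Hence, for a mild $U$, we have $\|\tilde a-a\|_1\le U$ and $|\Delta(-it)|\le U\varepsilon(t)$ on $T_{r+1}$.

Put $\chi(t)=\max\{\log(|\Delta(-it)|/U),-E_{r+1}\}$. Then $\chi\le0$ everywhere and $\chi\le\log\varepsilon$ on $T_{r+1}$.

The function $|\Delta(-it)|^2$ is a trigonometric polynomial of degree at most $N$. Thus $\chi$ has $O(N)$ monotone pieces per period, and its variation over the cells of $T_{r+1}$ is $O(KNE_{r+1})$. The Poisson inequality for bounded analytic functions, with (2.2) and (2.3), gives

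$$\log\frac{|\Delta(s-i\omega)|}U\le\int\chi\,P_{s,\omega}\le-E_r+O\Big(\frac{K^2\delta_{r+1}NE_{r+1}}{s_r}\Big).$$

The last term is $O(1)$ by the choice of $\delta_{r+1}$. Absorb it into $U$. ∎

### 3.3 Products with small total frequency

Call $(t_1,\dots,t_m)\in T_r^m$ *balanced* if $1\le m\le4$ and $|\sum_it_i|\le\delta_r$.

**Lemma 3.4.** *Under the hypotheses of Proposition 3.1, one can compute $\prod_iF_f(t_i)$ for every $f\in\mathcal F_{r-1}$ and every balanced tuple. The error is at most a mild multiple of $e^{-E_r}$.*

*Proof.* Symbols without an index refer to level $r$.

*Gaussian sums.* For an expression $g$ of the form (2.1), put

$$\Gamma_g(\zeta)=\sum_{l\ge0}g(d+l)W(l)e^{\zeta l}.$$

Suppose $\zeta=\beta+i(\Omega+\Omega_0)$, with $0\le\beta\le3b$ and $|\Omega_0|\le b$. We claim that $\Gamma_g(\zeta)$ can be computed with error at most a mild multiple of

$$\exp(-E+\sigma^2\Omega^2/6). \tag{3.2}$$

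By taking real and imaginary parts, assume $g\in\mathcal F_r$. Since $\sigma_{r+1}^2\ge1024\sigma^2$, the ratio $V=W/W_{r+1}$ is a Gaussian of variance $\kappa\sigma^2$, with $1\le\kappa\le1.001$. Take $\tilde a$ from Lemma 3.3 and use the approximation

$$\|W_{r+1}\|_1\sum_l\tilde a_lV(l)e^{\zeta l}.$$

The omitted terms of $\Gamma_g$, those with $l>N_{r+1}$, total less than $e^{-E}$. By Fourier inversion, the remaining error is

$$\|W_{r+1}\|_1\,\frac{\sigma\sqrt\kappa}{i\sqrt{2\pi}}\int e^{\kappa\sigma^2(v+\zeta)^2/2}\,\Delta(v)\,dv,$$

integrated upward along a vertical line. The integrand is entire. Its Gaussian decay lets us move the contour to

$$v=\max(b,|\omega|/2.05)-i\omega,\qquad\omega\in\mathbb R.$$

Minimizing over $\Omega$ shows that $\kappa(y-\Omega)^2+\Omega^2/3\ge\kappa y^2/(1+3\kappa)$ for real $y$. Taking $y=\omega-\Omega_0$, we obtain on the new contour

$$\kappa\operatorname{Re}(v+\zeta)^2-\frac{\Omega^2}3\le\kappa\Big[\Big(4b+\frac{|\omega|}{2.05}\Big)^2-\frac{(\omega-\Omega_0)^2}{4.003}\Big]\le-\frac{\omega^2}{100}+O(b^2).$$

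For $|\omega|\le41s_r$ we have $(\operatorname{Re}v,\omega)\in\mathcal S_r$, so $|\Delta(v)|\le Ue^{-E}$. For larger $|\omega|$, use $|\Delta|\le U$ and $\sigma^2\omega^2/200>8E$. Integration proves (3.2).

*Expansion of the product.* Telescoping gives

$$\|W\|_1^m\prod_iF_f(t_i)=\prod_iC_{t_i}(-1)+\sum_{l\ge0}\sum_{i=1}^mf(d+l)W(l)e^{it_il}\prod_{j<i}C_{t_j}(l-1)\prod_{j>i}C_{t_j}(l).$$

The first product on the right is known from the prefix. In the double sum, replace each $C$ by $\widetilde C$. By Lemma 3.2, the total error is a mild multiple of $e^{-6E}\sum_lW(l)e^{6bl}$, and this last sum is mild.

Now expand using (3.1). We obtain mildly many terms, each a coefficient times

$$\Gamma_g\Big((m-1)b+i\sum_jt_j+i\Omega\Big),\qquad\Omega=\sum_{j\ne i}u_j,$$

with $g$ as in (2.1). Each coefficient is at most a mild multiple of

$$\exp\Big(-\frac{\sigma^2}2\sum_{j\ne i}u_j^2\Big)\le e^{-\sigma^2\Omega^2/6},$$

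because there are at most three numbers $u_j$. This cancels the growth in (3.2). ∎

### 3.4 An averaging inequality

Frequency marching loses accuracy at a difference $y$ only when no two large Fourier coefficients are $y$ apart. In that case many coefficients are small, and these need little estimation. The next lemma balances the two effects.

**Lemma 3.5.** *Let $G:[0,\infty)\to[0,\infty)$ be a nonincreasing, right-continuous step function. Let $\mathcal Y\subset[0,\infty)$ be a finite set containing $0$ and all jumps of $G$. Suppose a bounded measurable function $A$ satisfies*

$$A(t)+A(t+y)\ge-G(y)\qquad(t\in\mathbb R,\ y\in\mathcal Y).$$

*Then, whenever $s>0$ and $|\omega|\le2.05s$,*

$$\int\big(A(t)+G(|t|)\big)P_{s,\omega}(t)\,dt\ge0 .$$

*Proof.* We first show that every bounded interval $I$ satisfies

$$\int_IA\ge-\frac12\int_0^{|I|}G. \tag{3.3}$$

Translate so that $I=[0,T]$ with $T>0$, and induct on the number of elements of $\mathcal Y$ below $T$. If $y$ is the largest such element, then

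$$2\int_0^TA=\int_0^{T-y}\big(A(t)+A(t+y)\big)\,dt+\int_0^yA+\int_{T-y}^TA .$$

The first integral is at least $-\int_y^TG$. Each of the other two is at least $-\frac12\int_0^yG$, by induction or because $y=0$. This proves (3.3).

Rescale to $s=1$, and write $P=P_{1,\omega}$ and $c=\sqrt{1+\omega^2}<2.29$. The interval $[-c,c]$ has $P$-mass $1/2$, since $(c-\omega)(c+\omega)=1$.

Let $y$ be the largest element of $\mathcal Y\cap[0,c]$, and put $\gamma=G(y)$. Replace $A$, $G$, and $\mathcal Y$ by $A+\gamma/2$, $(G-\gamma)_+$, and $\mathcal Y\cap[0,y]$. The hypotheses persist, and the integral in the conclusion does not increase. We may therefore assume that $G$ vanishes on $[y,\infty)$ and that $A(t)+A(t+y)\ge0$. If $y=0$, we are done.

Otherwise use the matching of [14, Lemma 3.2]. For $|v|<y/2$, let $p_j=P(\omega+v+jy)$. For $j\ge1$, give the pair $(j-1,j)$ the nonnegative weight $p_j-p_{j+1}+p_{j+2}-\cdots$. Treat the negative indices symmetrically. These pairs use exactly the weight $p_j$ at every $j\ne0$. At $j=0$ they leave

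$$\Lambda(v)=\sum_{j\in\mathbb Z}(-1)^jp_j=\frac1y\operatorname{Im}\frac1{\sin(\pi(v-i)/y)}=\frac{\cos(\pi v/y)\,\sinh(\pi/y)}{y\,(\sin^2(\pi v/y)+\sinh^2(\pi/y))},$$

by the partial fraction expansion of $1/\sin$.

This function is nonnegative and decreases with $|v|$. With $\xi=\pi/y>1.37$, its maximum satisfies

$$\Lambda(0)=\frac{\xi}{\pi\sinh\xi}\le\frac1{\pi(1+\xi^2/6+\xi^4/120)}<\frac3{4\pi}.$$

Every matched pair contributes nonnegatively to $\int AP$. The superlevel sets of $\Lambda$ are intervals, so (3.3) gives

$$\int AP\ge\int_{-y/2}^{y/2}A(\omega+v)\Lambda(v)\,dv\ge-\frac3{8\pi}\int_0^yG .$$

On the other hand, for $0\le t\le c$,

$$P(t)+P(-t)=\frac2\pi\cdot\frac{c^2+t^2}{(c^2-t^2)^2+4t^2}\ge\frac2{5.25\pi}>\frac3{8\pi}.$$

Thus $\int G(|t|)P(t)\,dt\ge\frac3{8\pi}\int_0^yG$, which completes the proof. ∎

### 3.5 Frequency marching

*Proof of Proposition 3.1.* Fix $f\in\mathcal F_{r-1}$. Write $J=Ks_{r-1}/\delta_r$ and $F(k)=F_f(k\delta_r)$ for integers $|k|\le J$. Then $|F(k)|\le1$ and $F(-k)=\overline{F(k)}$.

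Choose a power of two $\eta$ such that $\mu=\log(1/\eta^2)$ lies between $(1-\frac1{4H})E_r$ and $(1-\frac1{8H})E_r$. Lemma 3.4 supplies approximations $\Pi(k_1,\dots,k_m)$ to all balanced products, with error at most $\eta^2$.

*Magnitudes.* For $k\ge0$, let $a(k)=a(-k)$ be the largest power of two in $[\eta,1]$ whose square is at most $\operatorname{Re}\Pi(k,-k)$. If there is none, put $a(k)=\eta$. Then

$$|F(k)|\le3a(k),\qquad|F(k)|^2\ge\tfrac34a(k)^2\quad\text{if }a(k)>\eta. \tag{3.4}$$

For $1\le y\le J$, choose $k_y,k_y'\in[-J,J]$ with sum $y$ that maximize $a(k_y)a(k_y')$. Call the maximum $\alpha(y)$, and put

$$V(y)=F(k_y)F(k_y'),\qquad\nu(y)=\min_{1\le j\le y}\alpha(j),\qquad V(0)=\nu(0)=1 .$$

*Phases.* Suppose $y\ge1$ and $\nu(y)\ge10\sqrt J\,\eta$. By (3.4), $|V(j)|\ge\frac34\nu(y)$ for all $j\le y$. Starting from $\widetilde V(0)=1$, define

$$\widetilde V(j)=\frac{\Pi(k_j,k_j',-k_{j-1},-k_{j-1}')}{\overline{\widetilde V(j-1)}},\qquad\widetilde F(y)=\frac{\Pi(y,-k_y,-k_y')}{\overline{\widetilde V(y)}}.$$

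For $j=1$, omit the last two arguments of $\Pi$.

The numerator of $\widetilde V(j)$ approximates $V(j)\overline{V(j-1)}$ with relative error at most $2\eta^2/\nu(y)^2\le1/(50J)$. Hence $\widetilde V(y)$ has relative error at most $6J\eta^2/\nu(y)^2\le0.06$. Since $\eta\le a(y)$ and $\eta\le\nu(y)$,

$$|\widetilde F(y)-F(y)|=O\Big(\frac{\eta^2}{\nu(y)}+\frac{Ja(y)\eta^2}{\nu(y)^2}\Big)=O\Big(\frac{Ja(y)\eta}{\nu(y)}\Big).$$

For all other $y\ge1$, put $\widetilde F(y)=0$. Put $\widetilde F(0)=\Pi(0)$, and obtain the negative frequencies by conjugation. In every case, an absolute integer $C_1$ gives the valid error bar

$$\varepsilon(k)=C_1J\,a(k)\min\{1,\eta/\nu(|k|)\}\ge\eta^2\ge e^{-E_r}.$$

*The geometric mean.* Put $A_0(k)=\log(1/a(k))$ and $G_0(y)=\max\{0,\log(\nu(y)/\eta)\}$. Both take values in $[0,\mu/2]$, and

$$\log(1/\varepsilon(k))=A_0(k)+G_0(|k|)-\log(C_1J).$$

Extend $A_0$ by $\mu/2$ outside $[-J,J]$, and keep $G_0$ constant beyond $J$.

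If $G_0(y)<G_0(y-1)$, then $\nu(y)=\alpha(y)$. Maximality of $\alpha(y)$ and symmetry of $a$ then give

$$A_0(k)+A_0(k+y)\ge\mu/2-G_0(y)\qquad(k\in\mathbb Z).$$

This also holds for $y=0$, because $G_0(0)=\mu/2$. So Lemma 3.5 applies to

$$A(t)=A_0(\lfloor t/\delta_r+\tfrac12\rfloor)-\mu/4,\qquad G(y)=G_0(\lfloor y/\delta_r\rfloor).$$

Let $(s,\omega)\in\mathcal S_{r-1}$. Replacing $G(|t|)$ by $G_0(|k|)$ on each cell costs at most $\mu\max_t\pi_{s,\omega}(t)\le1$, since the jumps of $G_0$ total at most $\mu/2$. Discarding the cells with $|k|>J$ costs $O(\mu/K)$, by (2.2). Therefore

$$\sum_{|k|\le J}\pi_{s,\omega}(k\delta_r)\log\frac1{\varepsilon(k)}\ge\frac\mu4-O(E_r/K)\ge\frac{E_r}4\Big(1-\frac1{2H}\Big)\ge E_{r-1}.$$

This is (2.3) at level $r-1$. ∎

### 3.6 Completing the descent

*Proof of Theorem 2.2.* Let $f\in\mathcal F_h$. Since $f$ vanishes beyond $n$,

$$\|W_{h+1}\|_1F_f(t)=C_t(n-d).$$

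Formula (3.1), with $r=h+1$ and $l=n-d$, approximates this by a combination of sketch entries. Here $b_{h+1}l\le1$, so the coefficients have mild total size. By Lemma 3.2, we obtain every $F_f(t)$ with error at most $e^{-3E_h}$. A constant dyadic error bar in $[e^{-3E_h},e^{-2E_h}]$ satisfies (2.3).

Apply Proposition 3.1 for $r=h,\dots,1$, and then Lemma 3.3 to $g=x$. Since $(2,0)\in\mathcal S_0$, the number $\|W_1\|_1\sum_l\tilde a_le^{-2l}$ is within $1/4$ of

$$\sum_{l=0}^{N_1}x_{d+l}W_1(l)e^{-2l}\in[x_d,\,x_d+0.16].$$

Comparison with $1/2$ determines $x_d$.

*Use of the prefix.* The prefix enters only through the terms with $l<0$ in Lemmas 3.3 and 3.4. After negligible Gaussian tails are dropped, these involve feature values at positions $d-N_{h+1},\dots,d-1$.

Compute those values level by level, truncating every filter after $J_0=\lceil C_2E_{h+1}/b_h\rceil$ terms. The error at level $r$ is at most $4^re^{-b_hJ_0}$, which is negligible for a large absolute $C_2$. Only the last $n_0=N_{h+1}+hJ_0$ bits are used. By Lemma 2.1, $n_0\le\sqrt n(\log2n)^{O(1)}$.

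*Precision.* On valid input, every computed value has magnitude at most $e^{O(E_{h+1})}$, and every divisor has magnitude at least $e^{-O(E_{h+1})}$. Here a product of exponentials is evaluated as one exponential, and the recursion for $\widetilde V$ is evaluated exactly. The normal equations in Lemma 3.3 have least eigenvalue at least one.

Carrying $O(E_{h+1})$ fractional bits therefore keeps the rounding error of each step below $e^{-10E_{h+1}}$. The estimates above absorb such errors. The discrete choices in Section 3.5 are made from the rounded values $\Pi$, and that argument applies to any values of the stated accuracy.

*Time and space.* The procedure consists of $O(h)$ stages. Each stage transforms one table of total length $n^{O(1)}$ into another. It uses a bounded number of rounds of sums, iterated products, quotients, comparisons, exponentials, and linear systems.

Indeed, $\widetilde V(y)$ is a quotient of two iterated products of the data and their conjugates. Exponentials have arguments of size $n^{O(1)}$ and are evaluated by Taylor polynomials. The constants $\pi$, $\sigma_r/\sqrt{2\pi}$, $\|W_r\|_1$, and the parameters of Section 2.1 are tabulated beforehand. This proves the polynomial time bound.

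For space, we use the standard fact that integer division, iterated sums and products, and determinants are computable in space $O(\log^2\ell)$ on inputs of length $\ell$ [3, 4, 9]. With Cramer's rule, each stage runs in space $O(\log^2n)$. Do not store the intermediate tables. Instead, recompute each bit from the preceding stage whenever it is requested. The space bounds then add, giving $O(h\log^2n)$. ∎

## 4 From traces to the sketch

**Proposition 4.1 (Estimating one entry).** *Suppose $E_{h+1}\le E=O(E_{h+1})$. There is an integer $B$ with*

$$E\le B\le p^{-1}QY^2e^{O(\rho)}$$

*such that every sketch entry has a randomized one-trace estimator of magnitude $e^{O(B)}$ and bias at most $e^{-E}$. The estimator reads the trace once, from left to right. Its setup time, its memory, and its time per trace bit are polynomial in $B+L$.*

A sketch entry expands into superpolynomially many simple sums. The estimator evaluates just one of them, chosen at random. This increases the variance by an affordable factor and keeps the work per trace polynomial.

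### 4.1 Expansion into ordered tuples

For a word $y$ of length $\ell$, define

$$\Phi_y(Z_1,\dots,Z_m)=\sum_{1\le j_1<\dots<j_m\le\ell}y_{j_1}\cdots y_{j_m}\,Z_m^{\ell-j_m}\prod_{a<m}Z_a^{j_{a+1}-j_a-1}.$$

In the open unit polydisk, $|\Phi_y(Z)|\le\prod_a(1-|Z_a|)^{-1}$. If $y$ is a trace of $x$, then

$$\mathbb E\,\Phi_y(u_1,\dots,u_m)=p^m\,\Phi_x(q+pu_1,\dots,q+pu_m). \tag{4.1}$$

To see this, fix the $m$ input positions that supply the selected bits. Their retention has probability $p^m$. Each other position in the $a$th gap independently contributes $q+pu_a$.

Now fix an entry $(R_zf)(n)$. Write each real or imaginary part in its expression using complex conjugation. The entry becomes an average, with coefficients of modulus one, of expressions built only from products and filters. At most $D$ binary choices specify such an expression. Each expression contains $k\le4^h\le D$ occurrences of $x$.

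These occurrences form a tree. Represent a product (2.1) by the representative of its first factor. Attach the representatives of the other factors as its children, with edge parameters $z_i$. Finally, attach the representative of $f$ to a root fixed at position $n$, with parameter $z$.

The expression is a sum over placements of the occurrences in $[n]$ in which no child follows its parent. The summand is the product of the selected bits and the edge weights $(1-|z_e|)z_e^{\text{length}(e)}$, where $0^0=1$.

Group the placements by the ordering of the $k$ positions, including ties. There are at most $D^k$ orderings. Discard those in which a child follows its parent or an edge with parameter zero has positive length.

Consider a remaining ordering, with $m$ distinct positions. The $a$th gap runs from the $a$th position to the next one, or to the root if $a=m$. Let $Z_a$ be the product of the parameters of the edges crossing it. Since $x_j^2=x_j$, this ordering contributes

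$$\kappa_0\,Z_1\cdots Z_{m-1}\,\Phi_x(Z),\qquad\kappa_0=\prod_e(1-|z_e|).$$

Among the occurrences at the $a$th position, choose one nearest to the root. Its parent edge crosses gap $a$, and different values of $a$ give different edges. Thus every $Z_a$ is a nonempty product, and

$$\kappa_0\le\prod_a(1-|Z_a|). \tag{4.2}$$

### 4.2 Continuation to the trace domain

We use the following result [14, Lemma 4.1]. There is an absolute $c_3>0$ such that, for $0<\gamma\le1$, any nonempty product $Z$ of at most $D$ numbers $e^{-a+i\theta}$ with $a>0$ and $a\ge\gamma\min(|\theta|,D\theta^2)$ satisfies

$$\operatorname{Re}\frac{1+Z}{1-Z}\ge c_3\gamma .$$

By Lemma 2.1(1), the parameters in every $\mathcal Z_r$ meet this hypothesis with $\gamma=\vartheta/(4K^3)$.

Write $w_a=(1+Z_a)/(1-Z_a)$. For $\operatorname{Re}\tau\ge1/2$, put

$$w_a(\tau)=\tau\operatorname{Re}w_a+i\operatorname{Im}w_a,\qquad Z_a(\tau)=\frac{w_a(\tau)-1}{w_a(\tau)+1},$$

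$$\Psi(\tau)=\kappa_0\Big(\frac2{1+\tau}\Big)^{2m}\Phi_x(Z(\tau)).$$

We want $\Psi(1)=\kappa_0\Phi_x(Z)$. The identity $1-|Z|^2=4\operatorname{Re}w/|w+1|^2$ and the bound $|w_a(\tau)+1|\le2|1+\tau||w_a+1|$ give

$$1-|Z_a(\tau)|^2\ge\frac{1-|Z_a|^2}{8|1+\tau|^2}. \tag{4.3}$$

By (4.2), $|\Psi|\le64^D$ throughout this half-plane.

Let $\tau_0=\lceil2q_*/(pc_3\gamma)\rceil\le p^{-1}e^{O(\rho)}$. If $\operatorname{Re}\tau\ge\tau_0$, then $\operatorname{Re}w_a(\tau)\ge2q/p$. The number $u_a=(Z_a(\tau)-q)/p$ then satisfies

$$1-|u_a|^2=\frac{4(\operatorname{Re}w_a(\tau)-q/p)}{p\,|w_a(\tau)+1|^2}\ge\frac{1-|Z_a(\tau)|^2}{2p}.$$

Together with (4.1)–(4.3), this shows that

$$\kappa_0\Big(\frac2{1+\tau}\Big)^{2m}p^{-m}\,\Phi_y(u) \tag{4.4}$$

is an unbiased estimator of $\Psi(\tau)$, with magnitude at most $128^D$.

It remains to extrapolate to $\tau=1$. The function $\psi(v)=\Psi(2\tau_0+\tau_0v)$ is analytic and bounded by $64^D$ for $|v|\le2-1/(2\tau_0)$. The target is $v_0=1/\tau_0-2$, and the unit circle corresponds to points with $\operatorname{Re}\tau\ge\tau_0$.

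Interpolate $\psi$ at the $B$th roots of unity. Interpolation reduces the exponents in its Taylor series modulo $B$. Since $|v_0|\ge1$, Cauchy's estimates bound the error at $v_0$ by

$$2\cdot64^D\sum_{j\ge B}\Big(1-\frac1{4\tau_0}\Big)^j\le8\tau_0\,64^De^{-B/(4\tau_0)}.$$

The interpolation weight at a root $\zeta$ is $B^{-1}\sum_{j<B}(v_0/\zeta)^j$, which has magnitude at most $2^B$.

Because $p\ge1/n$, we have $\log\tau_0=O(E)$. We can therefore choose a power of two

$$B=\Theta\big(\tau_0(E+D\log D)\big)$$

for which $D^D$ times the interpolation error is at most $e^{-E}/2$. Lemma 2.1 gives the asserted bound on $B$.

### 4.3 The estimator

Choose uniformly and independently the conjugation choices, a map from the $k$ occurrences to $[D]$, and a $B$th root of unity. Return zero unless the map is onto an initial segment of $[D]$ and describes a retained ordering.

Otherwise, multiply (4.4) by the unit coefficient from the conjugation choices, by $Z_1\cdots Z_{m-1}$, by the interpolation weight, and by $D^kB$. The result has magnitude $e^{O(B)}$ and bias at most $e^{-E}/2$.

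To evaluate $\Phi_y(u)$, start with $I_0=1$ and $I_1=\dots=I_m=0$. On reading a bit $y_j$, update

$$I_a\leftarrow u_aI_a+y_jI_{a-1}\qquad(a=m,\dots,1).$$

At the end, $I_m=\Phi_y(u)$. All these registers have magnitude at most $n^D$, and $|1-Z_a|\ge n^{-O(1)}$. Polynomially many bits in $B$ therefore keep the total rounding error below $e^{-E}/2$. This proves Proposition 4.1. ∎

## 5 The two decoders

Since $Y\asymp X$, $QY=O(\log n)$, and $\rho=O(\sqrt{\log2X})$, any quantity $e^{O(B)}$ is at most $M_C(n,p)$ for a sufficiently large $C$.

### 5.1 Storing the sketch

*Proof of Theorem 1.1.* First suppose that $p=1$ or $p<1/n$. Read $\lceil2p^{-n}\rceil$ traces. For each $i$, count the traces of length $n$ whose $i$th bit is one, and output one exactly where the count is positive.

Some trace is complete with probability at least $1-e^{-2}$. The counters have $O(nL)$ bits. The number of traces fits the budget because $n\log(1/p)\le2p^{-1}\log n$.

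Now suppose $1/n\le p<1$, so that $B\le n^{O(1)}$. Apply Proposition 4.1 with $E=E_{h+1}+1$. For each trace, evaluate the estimator of every sketch entry with fresh random bits, and add it to that entry's running sum.

There are $n^{O(1)}$ entries, and $\log n=O(B)$. By Chebyshev's inequality and a union bound, $e^{O(B)}$ traces put all the averages within $e^{-E_{h+1}}/4$ of their expectations with probability at least $9/10$. After rounding to $O(E_{h+1})$ bits, the averages meet the hypothesis of Theorem 2.2. Apply its polynomial-time implementation for $d=1,\dots,n$.

Each running sum has polynomial length, and each trace takes polynomial time. Run the decoder under a polynomial clock, and return $0^n$ on a timeout or an arithmetic failure. This enforces the resource bounds on every stream. ∎

### 5.2 Recomputing the sketch

*Proof of Theorem 1.2.* The finitely many lengths $n<1/p$ are handled as above. For the other lengths, $B$ is polylogarithmic in $n$.

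Keep the last $n_0$ output bits in a buffer, and use the small-space implementation of Theorem 2.2. Apart from its read-only inputs, this implementation has $\exp(O(h\log^2n))$ configurations. On a fixed valid sketch, all $n$ output bits are therefore produced within

$$S=\exp(O(h\log^2n))$$

steps. Install a clock that enforces this limit.

We answer each request for a sketch bit by estimating the relevant entry from fresh traces. The answers must be consistent across requests, and a random rounding grid achieves this.

Let $P=n^{O(1)}$ be the number of real coordinates in the sketch. Choose powers of two $\tau\in[e^{-E_{h+1}}/16,\ e^{-E_{h+1}}/8]$ and $m\in[100P,200P]$. Draw $\alpha$ once, uniformly from $\{0,\tau/m,\dots,(m-1)\tau/m\}$.

For each coordinate, at most two choices of $\alpha$ place a point of $\alpha+\tau\mathbb Z$ at distance less than $\tau/m$ from its true value. With probability at least $0.98$, this happens for no coordinate. On that event, any estimate with error less than $\tau/m$ rounds down to the same grid point as the true value. The vector of these grid points is a valid input for Theorem 2.2.

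Apply Proposition 4.1 with $e^{-E}\le\tau/(4m)$, which requires only $E=O(E_{h+1})$. By Hoeffding's inequality, averaging $e^{O(B)}\log(100S)$ fresh traces gives error less than $\tau/m$, except with probability $1/(100S)$. Answer each request from this average, rounded down to the grid.

Until the first inaccurate estimate, the computation agrees with the correct computation on the fixed rounded sketch. There are at most $S$ requests, so the output is $x$ with probability at least $0.97$.

Each request needs only polylogarithmic space, and no trace is stored. The total space is $n_0+(\log2n)^{O(1)}$, up to a constant factor.

The numbers of traces and bit operations are $\exp(O(B+h\log^2n))$. For fixed $p<1$, we have $\log n=O(X)$ and $h=O(\log2X)$. Both numbers are therefore at most $M_C(n,p)$, for a suitable $C$ depending on $p$. ∎
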